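\documentclass[journal,twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\vol}{vol}

\title{Inequivalent glued lattices can have the same distribution of squared quantization error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lattices are compared through the distribution of the distance from a random point to the closest lattice point. This distribution fixes the second moment, the packing and covering radii, and the error probability on the Gaussian channel at every noise level. We show that it does not fix the lattice. By gluing $E_8$ to scaled copies of $A_1$ and $A_2$, we construct two inequivalent 102-dimensional lattices with the same distribution, congruent Delaunay cells, and the same theta series. In contrast, the distribution determines almost every lattice in each dimension, as well as the two glued 12-dimensional quantizers of Agrell, Pook-Kolb, and Allen.
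\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ost} figures of merit of a lattice are derived from one random variable, the length of the error made when a uniformly random point is rounded to the lattice. Its mean square gives the normalized second moment (NSM), and its maximum is the covering radius. Its distribution also determines the packing radius and the decoding error probability under any spherically symmetric noise density \cite{splag}, \cite{zamirbook}. Ordentlich calls this distribution the Voronoi spherical CDF and uses it to bound the performance of random lattices \cite{ordentlich}. We call it the \emph{error distribution.}

Agrell, Pook-Kolb, and Allen \cite{glued} tabulated the NSMs of the lattices obtained by gluing $E_6\times E_6$ and $D_6\times D_6$, and found two that outperform $K_{12}$. In their table for $E_6\times E_6$, two glue groups tie exactly when they give equivalent lattices. A single number cannot be expected to identify a lattice in general, but the whole distribution might. Can two ways of gluing the same product give \emph{inequivalent} lattices with the same error distribution?

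The corresponding question for the theta series, which is used to identify quantizers in \cite{ident}, has a long history. Milnor observed in 1964 that $E_8\times E_8$ and $D_{16}^+$ give isospectral tori \cite{milnor}. Four-dimensional examples were found in \cite{schiemann}, \cite{cs92}, and Wolpert proved that a generic lattice is determined by its theta series \cite{wolpert}; see \cite{nrr} for a survey. Equal theta series do not imply equal error distributions. Milnor's lattices, for example, have different numbers of Voronoi facets, which separates them by Lemma~\ref{l:data} below. For periodic point sets, the error distribution is one member of the sequence of density functions studied in \cite{fingerprint}, where the full sequence is shown to determine generic sets in three dimensions. Nonlattice sets with equal error distributions are easily made by permuting the gaps of a periodic subset of the line. We know of no earlier example among lattices.

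In this paper, we construct such a pair in dimension $102$. The Voronoi region of one lattice can be cut into finitely many polytopes and reassembled into that of the other by orthogonal maps about the origin. The lattices also have congruent Delaunay cells, equal face numbers, and equal theta series (Theorem~\ref{t:twins}). Products give $2^{\lfloor n/102\rfloor}$ inequivalent lattices with a common error distribution in dimension $n$. On the other hand, the error distribution determines every lattice whose Gram matrix has algebraically independent entries (Theorem~\ref{t:generic}), and it determines each of the two new lattices of \cite{glued} (Theorem~\ref{t:twelve}).

The construction starts from the classical fact that no Delaunay cell of $E_8$ generates $E_8$. We design two gluings that agree on each cell, up to a symmetry that depends on the cell, but do not agree globally. The use of local rather than global conjugacy is inspired by Sunada's method \cite{sunada}, and the hidden parity by the graphs of Cai, F\"urer, and Immerman \cite{cfi}.

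\section{Voronoi and Delaunay Fundamentals}\label{s:fund}

Let $L\subset\R^n$ be a lattice of full rank, with Voronoi region $\Omega$ of volume $V$. Its \emph{error distribution} is
\begin{equation}
F_L(r)\triangleq \frac1V\vol\{x\in\Omega\colon \|x\|\le r\}.
\end{equation}
For small $r$, this is the volume of a ball divided by $V$, so $F_L$ determines $n$ and $V$. Rescaling therefore plays no role, and we call two lattices \emph{equivalent} if an orthogonal map takes one onto the other. Inequivalent lattices with the same error distribution are \emph{twins.} The \emph{norm} of a vector is its squared length, and the \emph{theta series} counts the lattice vectors of each norm.

We use the following standard facts \cite[Chs.~2, 4, 21]{splag}. The facets of $\Omega$ correspond to the \emph{relevant vectors,} which generate $L$. A vector $v\neq0$ is relevant if and only if $\pm v$ are the only shortest vectors in $v+2L$. In that case, $v/2$ lies in the relative interior of its facet.

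The convex hull of the lattice points closest to a given point is a \emph{Delaunay face.} The $k$-dimensional Delaunay faces with a vertex at $0$ correspond to the $(n-k)$-dimensional faces of $\Omega$. Those of dimension $n$ are the \emph{Delaunay cells,} and their circumcenters are the \emph{holes} of $L$. Those of dimension two, the \emph{Delaunay polygons,} are triangles or rectangles. The two diagonals of such a rectangle are shortest vectors in the same class of $L/2L$.

\section{Gluing over $E_8$}

Number the nodes of the extended Dynkin diagram of $E_8$ as
\begin{equation}\label{e:diagram}
\setlength\arraycolsep{2pt}
\begin{array}{ccccccccccccccc}
&&&&&&&&&&4&&&&\\
&&&&&&&&&&|&&&&\\
0&-&8&-&7&-&5&-&2&-&1&-&3&-&6
\end{array}
\end{equation}
and let $\alpha_0,\ldots,\alpha_8$ be the corresponding roots, of norm $2$. They satisfy $\sum m_i\alpha_i=0$, where
\[
(m_0,\ldots,m_8)=(1,6,5,4,3,4,2,3,2).
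\]
The roots $\alpha_1,\ldots,\alpha_8$ form a basis of $E_8$. The first four generate $D_4$ and the first six generate $E_6$. Deleting node $6$ from \eqref{e:diagram} leaves a basis of a sublattice $D_8$ of index $2$, and deleting node $4$ leaves a basis of a sublattice $A_8$ of index $3$. We call these two sublattices, and their images under the Weyl group, the \emph{cell lattices.}

The first lemma says that the points of $E_8$ that are nearly closest to a given point fit into one cell lattice.

\begin{lemma}\label{l:e8}
The Voronoi region of $E_8$ can be cut into finitely many polytopes $P$, each with a cell lattice $M_P$, such that if $x\in P$, $v\in E_8$, and $\|x-v\|^2<\|x\|^2+2/7$, then $v\in M_P$.
\end{lemma}

\begin{IEEEproof}
Put $t_0(x)=1+x\cdot\alpha_0$ and $t_i(x)=x\cdot\alpha_i$ for $i\ge1$, so that $\sum m_it_i=1$. The Voronoi region is tiled by the images of the simplex $\Sigma=\{x\colon t_i(x)\ge0\text{ for all }i\}$ under the Weyl group \cite[Ch.~21]{splag}. It suffices to treat $\Sigma$.

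We claim that for each $v\in E_8$, there are integers $c_0,\ldots,c_8\ge0$ with
\begin{equation}\label{e:excess}
v=-\sum c_i\alpha_i,\quad \|x-v\|^2-\|x\|^2=2\sum c_it_i(x)
\end{equation}
for all $x$, whose support is either empty or a connected part of \eqref{e:diagram} containing node $0$. We use induction on the distance from $v$ to a fixed interior point of $\Sigma$.

The claim holds for $v=0$. If $v\ne0$, some integer $t_i(v)=-k$ is negative, because $m_i\ge2$ for $i\ge1$. The point $v'=v+k\alpha_i$ satisfies $t_i(v')=k$ and
\[
\|x-v\|^2-\|x-v'\|^2=2k\,t_i(x).
\]
Hence $v'$ is closer to the fixed point and has coefficients $c'_j$ as claimed. Adding $k$ to $c'_i$ gives \eqref{e:excess}. Since $t_i(v')=t_i(0)-\sum_jc'_j\,\alpha_j\cdot\alpha_i$ is positive, either $i=0$ or node $i$ is adjacent to the support of $c'$. This proves the claim.

Let $T_6$ and $T_4$ be the sums of the $t_i$ along the paths from node $0$ to nodes $6$ and $4$, endpoints included. On $\Sigma$,
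\[
4T_6+3T_4\ge\sum m_it_i=1 .
\]
Cut $\Sigma$ along $T_6=T_4$. Where $T_6\ge T_4$, we have $T_6\ge1/7$. If $c_6>0$, the support contains the whole path to node $6$, and \eqref{e:excess} gives $\|x-v\|^2-\|x\|^2\ge2T_6\ge2/7$. So the vectors $v$ in the lemma have $c_6=0$ and lie in $D_8$. Where $T_4\ge T_6$, they lie in $A_8$ for the same reason.
\end{IEEEproof}

Now let $K\subset\R^m$ be a lattice of full rank and $\psi\colon E_8\to\R^m$ an additive map. Placing a translate of $K$ over each point of $E_8$ gives the lattice
\begin{equation}\label{e:glue}
L(\psi)\triangleq\{(v,y)\colon v\in E_8,\ y\in K+\psi(v)\}.
\end{equation}

\begin{lemma}\label{l:glue}
Let the covering radius $\mu$ of $K$ satisfy $\mu^2<2/7$. Suppose that for each cell lattice $M$, there is an orthogonal map $Q_M$ with $Q_MK=K$ and
\begin{equation}\label{e:local}
Q_M\psi(v)\equiv\psi'(v)\pmod K\quad\text{for all }v\in M .
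\end{equation}
Then $L=L(\psi)$ and $L'=L(\psi')$ have the following properties.
\begin{enumerate}
\item[(a)] Their Voronoi regions $\Omega$ and $\Omega'$ can be cut into finitely many polytopes that correspond under orthogonal maps. In particular, $F_L=F_{L'}$.
\item[(b)] There is a bijection between their Delaunay cells, modulo lattice translations, that matches congruent cells.
\item[(c)] $\Omega$ and $\Omega'$ have equally many faces of each dimension.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix a polytope $P$ from Lemma~\ref{l:e8}, and put $M=M_P$ and $\hat Q=\id\times Q_M$. A point $(x,y)\in P\times\R^m$ has squared distance at most $\|x\|^2+\mu^2$ from $\{0\}\times K$. By Lemma~\ref{l:e8}, its closest points in either lattice therefore lie in $M\times\R^m$. By \eqref{e:local}, $\hat Q$ maps $L\cap(M\times\R^m)$ onto $L'\cap(M\times\R^m)$. It also preserves $P\times\R^m$. Hence, for every $z\in P\times\R^m$, it maps the points of $L$ closest to $z$ onto the points of $L'$ closest to $\hat Qz$.

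The sets $Z=(P-v)\times\R^m$, for all $P$ and all $v\in E_8$, tile the space. A point lies in $\Omega\cap Z$ exactly when its translate by $\ell=(v,\psi(v))$ lies in $P\times\R^m$ and has $\ell$ as a closest point. If $v\notin M$, then $\Omega\cap Z$ is empty, and so is $\Omega'\cap Z$. If $v\in M$, then $\hat Q\ell$ is a point of $L'$ over $v$, and the previous paragraph gives $\hat Q(\Omega\cap Z)=\Omega'\cap Z$. This proves (a).

Choose one representative $x$ of each class of $\R^8/E_8$ in the Voronoi region of $E_8$, and one polytope $P$ containing $x$. Modulo either $L$ or $L'$, every point has a unique description $(x,y\bmod K)$. The map $(x,y)\mapsto(x,Q_{M_P}y)$ is a bijection between the two quotients, and corresponding points have congruent sets of closest lattice points. Restricting it to holes proves (b).

The number of $k$-dimensional Delaunay faces with a vertex at $0$ is
\[
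\sum_D\sum_E\beta(E,D)\,\nu(E).
\]
Here $D$ runs over the cells modulo translations, $E$ runs over the $k$-faces of $D$, $\nu(E)$ is the number of vertices of $E$, and $\beta(E,D)$ is the interior angle of $D$ at $E$, normalized so that the angles around $E$ sum to $1$. Thus (b) implies (c).
\end{IEEEproof}

\section{New Lattices}

\subsection{Construction}

Write $v=\sum_{i=1}^8u_i\alpha_i$ for $v\in E_8$. The construction has one part for each of the indices $p=2$ and $p=3$ of the cell lattices. Put
\begin{align*}
p=2&\colon & r&=6, & \zeta&=-1, & \cO&=\Z\subset\R,\\
p=3&\colon & r&=4, & \zeta&=e^{2\pi i/3}, & \cO&=\Z[\zeta]\subset\C .
\end{align*}
In both cases, let $\theta=\zeta-1$. Then $\cO/\theta\cO=\F_p$ and
\begin{equation}\label{e:zeta}
\zeta^k\equiv1+k\theta\pmod{\theta^2}.
\end{equation}
The lattice $\theta^2\cO$ is $4\Z$ or $3\Z[\zeta]$, a scaled copy of $A_1$ or $A_2$.

\begin{table}
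\caption{The components for $p=2$ ($r=6$) and $p=3$ ($r=4$). The $e_i$ are the unit vectors of $\F_p^r$.}
\label{tab:glue}
\centering
\renewcommand\arraystretch{1.3}
\setlength\tabcolsep{3pt}
\begin{tabular}{llllcc}
\hline
Type & $b_j$ & $f_j(v)$ & Range & $p=2$ & $p=3$\\
\hline\hline
I & $e_i$ & $u_l$ & $1\le i\le r,\ i<l\le8$ & 27 & 22\\
II & $e_i-e_{i+1}$ & $u_i$ & $1\le i<r$ & 5 & 3\\
III & $e_{i+1}$ & $u_i-u_{i+1}$ & $1\le i<r$ & 5 & 3\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:glue} lists pairs consisting of a vector $b_j\in\F_p^r$ and an integer linear form $f_j$ on $E_8$. Number them in any order, by $J_2=\{1,\ldots,37\}$ for $p=2$ and by $J_3=\{38,\ldots,65\}$ for $p=3$. We use one real coordinate $y_j$ for each $j\in J_2$, one complex coordinate $y_j$ for each $j\in J_3$, and one more real coordinate $y_0$. This space has dimension $37+56+1=94$, and we give it the metric
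\begin{equation}\label{e:metric}
\|y\|^2=\sum_{j=0}^{65}\epsilon_j^2|y_j|^2,\qquad \epsilon_j=13^{-j-1}.
\end{equation}

Consider the product lattices
\[
K^-=12\Z\times\prod_{j=1}^{65}\theta^2\cO,\qquad K^+=2\Z\times\prod_{j=1}^{65}\theta\cO,
\]
where $\theta$ and $\cO$ are those of the prime to which $j$ belongs. Modulo $K^-$, a vector $y\in K^+$ is described by digits $\delta_p\in\F_p$ and $c_j\in\F_p$ ($j\in J_p$), defined by
\[
y_0\equiv6\delta_2+4\delta_3\pmod{12},\qquad y_j\equiv c_j\theta\pmod{\theta^2}.
\]
Its two \emph{syndromes} are
\begin{equation}\label{e:syndrome}
s_p(y)=\delta_pe_1+\sum_{j\in J_p}c_jb_j\in\F_p^r .
\end{equation}
Let $K$ consist of the vectors in $K^+$ for which both syndromes vanish. For odd $\tau$, put
\begin{equation}
\psi_\tau(v)=(\tau u_1,f_1(v),\ldots,f_{65}(v)),
\end{equation}
and let $L_\tau=L(\psi_\tau)$ as in \eqref{e:glue}.

Each $L_\tau$ is a finite union of translates of the product $12E_8\times K^-$. Its Gram matrix is rational, so after rescaling it is a glued lattice in the sense of \cite{glued}. A basis consists of a basis of $\{0\}\times K$ and the eight vectors $(\alpha_i,\psi_\tau(\alpha_i))$. Thus $\tau$ appears in just one entry of a generator matrix.

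\begin{theorem}\label{t:twins}
The $102$-dimensional lattices $L_1$ and $L_5$ are inequivalent. They have the same error distribution, the same theta series, and properties (a)--(c) of Lemma~\ref{l:glue}.
\end{theorem}

The next two subsections prove the theorem.

\subsection{Agreement on Each Cell}

The factors of $K^-$ have covering radii $6$, $2$, or $\sqrt3$ before scaling. Since $K\supseteq K^-$, the covering radius of $K$ satisfies
\[
\mu^2\le36\sum_{j\ge0}169^{-j-1}=\tfrac3{14}<\tfrac27 .
\]

We use two kinds of symmetries of $K$. For $k=(k_1,\ldots,k_{65})$, let $Q_k$ fix $y_0$ and multiply each other $y_j$ by $\zeta^{k_j}$. It fixes all digits and hence preserves $K$. Let $S$ negate $y_0$ and conjugate each other $y_j$. It fixes the binary digits, and it negates the ternary digits because $\bar\theta=-\zeta^2\theta$ for $p=3$. So $S$ also preserves $K$. Moreover, $S\psi_\tau=\psi_{-\tau}$.

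Suppose that $\tau-5\equiv6\gamma_2+4\gamma_3\pmod{12}$. By \eqref{e:zeta}, the vector $Q_k\psi_\tau(v)-\psi_5(v)$ lies in $K^+$, and its syndromes are
\begin{equation}\label{e:key}
\gamma_pu_1e_1+\sum_{j\in J_p}k_jf_j(v)\,b_j,\qquad p=2,3.
\end{equation}
The two cases of interest are
\begin{equation}\label{e:gamma}
(\gamma_2,\gamma_3)=\begin{cases}(0,-1),&\tau=1,\\(1,0),&\tau=-1.\end{cases}
\end{equation}

Let $M\subset E_8$ be defined by a congruence
\begin{equation}\label{e:hyper}
u_i+\sum_{l>i}\lambda_lu_l\equiv0\pmod p,\qquad i\le r.
\end{equation}
For $v\in M$, telescoping gives
\begin{align*}
u_1e_1={}&\sum_{h<i}\bigl[u_h(e_h-e_{h+1})+(u_h-u_{h+1})e_{h+1}\bigr]\\
&-\sum_{l>i}\lambda_lu_le_i
\end{align*}
in $\F_p^r$. Every term on the right is a constant multiple of some $f_j(v)b_j$ in Table~\ref{tab:glue}. Hence the $k_j$ with $j\in J_p$ can be chosen so that \eqref{e:key} vanishes on $M$ for this $p$. For the other prime, we make \eqref{e:key} vanish by setting its $k_j$ to zero and choosing the sign of $\tau$ according to \eqref{e:gamma}. Thus \eqref{e:local} holds for $\psi=\psi_1$ and $\psi'=\psi_5$, with $Q_M=Q_k$ if $p=3$ and $Q_M=Q_kS$ if $p=2$.

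Every cell lattice has the form \eqref{e:hyper}. Indeed, it is the kernel of a nonzero linear form modulo $p$, so we only need to check that it does not contain all of $\alpha_1,\ldots,\alpha_r$. These roots generate $E_6$ for $p=2$ and $D_4$ for $p=3$. But the irreducible root subsystems of $D_8$ have type $A$ or $D$, and those of $A_8$ have type $A$. Lemma~\ref{l:glue} therefore applies.

Finally, every single $v\in E_8$ satisfies a congruence \eqref{e:hyper} with $p=3$ that involves only $u_1$ and $u_2$. So an orthogonal map takes $K+\psi_1(v)$ onto $K+\psi_5(v)$. Summing over $v$ shows that the theta series agree.

\subsection{Inequivalence}

We first show that
\begin{equation}\label{e:obstruct}
\text{\eqref{e:key} vanishes on all of $E_8$ only if $\gamma_p=0$.}
\end{equation}
Evaluate the $i$th entry of \eqref{e:key} at $v=\alpha_1+\cdots+\alpha_i$, and sum over $i=1,\ldots,r$. The first term contributes $\gamma_p$. A term of type I or III contributes $0$, and a term of type II contributes $k_j(1-1)=0$. This proves \eqref{e:obstruct}.

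By \eqref{e:gamma} and \eqref{e:obstruct}, no map $\id\times Q_k$ or $\id\times Q_kS$ takes $L_1$ to $L_5$. It remains to show that an orthogonal map $\Phi$ with $\Phi L_1=L_5$ would have one of these forms, up to sign.

\emph{Step 1: $\Phi$ preserves each component.} A nonzero $y_i$ in a lattice vector has $|y_i|\ge1$. By \eqref{e:metric}, the vectors of $L_\tau$ of length at most $12\epsilon_j$ thus have $v=0$ and $y_i=0$ for $i<j$. They span the components $j,\ldots,65$, as is seen from $K^-$. So $\Phi$ preserves this chain of subspaces, and by orthogonality it splits as
\[
\Phi=w\times\Phi_0\times\cdots\times\Phi_{65}.
\]
Here $w$ is a symmetry of $E_8$, the other factors together preserve $K$, and $\Phi_0=\pm1$. For $j\ge1$, the projection of $K$ on component $j$ is $\theta\cO$ or $\theta^2\cO$, and $\Phi_j$ preserves it. Hence
\begin{equation}\label{e:phij}
\Phi_j(y)=\pm\zeta^{k_j}y\quad\text{or}\quad\Phi_j(y)=\pm\zeta^{k_j}\bar y .
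\end{equation}

\emph{Step 2: $w=\pm\id$.} The image of $(v,\psi_1(v))$ lies in $L_5$. Reducing modulo $K^+$ gives
\begin{equation}\label{e:forms}
\begin{aligned}
u_1(wv)&\equiv u_1(v)\pmod2,\\
f_j(wv)&\equiv\pm f_j(v)\pmod p,
\end{aligned}
\end{equation}
with the signs of \eqref{e:phij}. The forms $u_2,\ldots,u_8$ occur among the $f_j$ for $p=2$, so $wv\equiv v\pmod{2E_8}$. For a root $\alpha$, the vectors $w\alpha\pm\alpha$ then lie in $2E_8$ and have norms that sum to $8$. Since $2E_8$ has minimal norm $8$, we get $w\alpha=\pm\alpha$. Adjacent roots in \eqref{e:diagram} receive the same sign, so $w=\pm\id$.

Replacing $\Phi$ by $-\Phi$ if necessary, assume $w=\id$. For $j\in J_3$, the sign in \eqref{e:phij} is then positive by \eqref{e:forms}. For $j\in J_2$, it can be absorbed into $\zeta^{k_j}$.

\emph{Step 3: conjugation occurs everywhere or nowhere.} For $j\in J_3$, $\Phi$ multiplies the digit $c_j$ by $\eta_j=1$ in the first case of \eqref{e:phij} and by $\eta_j=-1$ in the second. It multiplies $\delta_3$ by $\eta_0=\Phi_0$. Regard $\delta_3$ as a digit $c_0$ with $b_0=e_1$. Since $K$ is preserved, $\sum c_jb_j=0$ implies $\sum\eta_jc_jb_j=0$ over $\F_3$.

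It follows that $\eta_j=\eta_{j'}$ whenever $b_j=b_{j'}$. Each $e_i$ occurs among the $b_j$, and the relations $(e_i-e_{i+1})-e_i+e_{i+1}=0$ then force all $\eta_j$ to be equal. So $\Phi$ is $\id\times Q_k$ or $\id\times Q_kS$. Both have been excluded, and Theorem~\ref{t:twins} is proved.

\subsection{Higher Dimensions}

The very unequal scales in \eqref{e:metric} make $L_1$ and $L_5$ poor quantizers, but twins also occur among asymptotically optimal ones.

\begin{corollary}
If $n\ge102k$, there are $2^k$ mutually inequivalent $n$-dimensional lattices with the same error distribution. If $n\to\infty$ and $k=o(n)$, they can be chosen with NSM tending to $1/(2\pi e)$.
\end{corollary}

\begin{IEEEproof}
Rescale $L_1$ and $L_5$ to unit volume. Choose distinct $s_1,\ldots,s_k\in[1,2]$ and a lattice $\Lambda$ of unit volume and dimension $n-102k$. Consider
\[
s_1L_{\tau_1}\times\cdots\times s_kL_{\tau_k}\times\Lambda,\qquad\tau_i\in\{1,5\}.
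\]
The squared error of a product is the sum of the independent squared errors of its factors, so these lattices have the same error distribution.

Every lattice is uniquely an orthogonal product of indecomposable ones \cite{kneser}. Let $\Delta\ne0$ be the formal difference of the indecomposable factors of $L_1$ and $L_5$. An equivalence between two different products would make a nonempty sum $\sum\pm\Delta_i$ vanish, where $\Delta_i$ is $\Delta$ with all lattices scaled by $s_i$. Take the smallest $s_i$ in this sum, and a lattice in $\Delta_i$ with the smallest minimum distance. Nothing can cancel this term, a contradiction.

The least NSM tends to $1/(2\pi e)$ with the dimension \cite{zamirfeder}, and we choose $\Lambda$ accordingly. The other factors add $O(k)$ to the mean square error and multiply the volume by $e^{O(k)}$. For $k=o(n)$, this does not affect the limit.
\end{IEEEproof}

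\section{Lattices Without Twins}

\subsection{Recovering Edges and Triangles}

We first extract some geometric data from $F_L$. The tools are standard: the signed dissection of a polytope into orthoschemes (see, e.g., \cite{ortho}) and a differential argument for the independence of iterated integrals, of the kind used in \cite{hyperlog}. We give the details for completeness.

Let $d$ be the minimum distance of $L$. We note that \emph{an acute lattice triangle with circumradius $R<d/\sqrt2$ is a Delaunay polygon, and its circumcenter has no other closest lattice points.} To see this, write the circumcenter as a convex combination $c=\sum w_iz_i$ of the vertices. Any other lattice point $z$ satisfies
\begin{equation}\label{e:acute}
2R^2<d^2\le\sum w_i\|z-z_i\|^2=\|z-c\|^2+R^2 .
\end{equation}

\begin{lemma}\label{l:data}
For $n\ge2$, $F_L$ determines
\begin{enumerate}
\item[(a)] the number of relevant vectors of each length,
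\item[(b)] the set of pairs $(\ell,R)$ for which some Delaunay polygon has an edge of length $\ell$ and circumradius $R$, and
\item[(c)] the number of ordered pairs of minimal vectors at an angle of $60^\circ$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider a chain of faces $\Omega=\Omega_0\supset\Omega_1\supset\cdots\supset\Omega_n$, where $\Omega_k$ has codimension $k$. Let $c_k$ be the projection of $0$ on the affine hull of $\Omega_k$, and put $a_k=\|c_k-c_{k-1}\|$. Discard the chain if some $a_k$ is zero. Otherwise, give step $k$ a positive sign if $c_{k-1}$ and $\Omega_{k-1}$ lie on the same side of $\Omega_k$, and a negative sign if not. The sign of the chain is the product of these signs.

Repeated decomposition into pyramids expresses $\Omega$, up to a null set, as the signed sum of the orthoschemes with vertices $c_0,\ldots,c_n$. If $N(a)$ is the signed number of chains with $a=(a_1,\ldots,a_n)$, then
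\begin{equation}\label{e:gauss}
t^n\int_\Omega e^{-t^2\|x\|^2}\,dx=\sum_aN(a)I_a(t),
\end{equation}
where $I_\emptyset=1$ and
\[
I_{a_1,\ldots,a_k}(t)=\int_0^ta_1e^{-a_1^2s^2}I_{a_2,\ldots,a_k}(s)\,ds .
\]

We claim that the functions $e^{bt^2}I_a(t)$, for real $b$ and finite sequences $a$ of positive numbers, are linearly independent over the rational functions. Otherwise, choose a relation in which the greatest length $k$ of a sequence is minimal, and which has the fewest terms of that length. Divide so that one such term is exactly $I_{a^*}$. The derivative of the relation has fewer terms of length $k$, so all its coefficients vanish.

For a term $q(t)e^{bt^2}I_a$ of length $k$, this says $q'+2btq=0$, whence $b=0$ and $q$ is constant. If $k=0$, the relation thus reads $1=0$. If $k\ge1$, write $a^*=(h,a)$. The coefficient of $e^{-h^2t^2}I_a$ in the derivative gives
\[
q'-2h^2tq+h=0
\]
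for some rational function $q$. A pole of $q$ is excluded by comparing orders, and a polynomial $q$ by comparing degrees. This proves the claim.

The left side of \eqref{e:gauss} is determined by $F_L$, and hence so is $N$. The first two steps of a chain always have positive length and sign, since $c_0=0$ is interior to $\Omega$ and $c_1$ is interior to its facet. The remaining steps dissect $\Omega_1$ or $\Omega_2$ about $c_1$ or $c_2$. Therefore, for $k=1,2$ and every $\rho>0$, $N$ determines
\begin{equation}\label{e:partial}
\sum\vol_{n-k}\{x\in\Omega_k\colon\|x-c_k\|\le\rho\},
\end{equation}
summed over the partial chains with prescribed $a_1,\ldots,a_k$.

For $k=1$ and small $\rho$, this counts the facets at distance $a_1$, which gives (a). For $k=2$, a partial chain corresponds to a Delaunay polygon with a marked edge $[0,v]$, where $\|v\|=2a_1$ and $R^2=a_1^2+a_2^2$. Taking $\rho$ large gives (b). If $\|v\|=d$ and $R=d/\sqrt3$, the polygon must be an equilateral triangle. By \eqref{e:acute}, every such triangle occurs and has $c_2$ in the relative interior of $\Omega_2$. So \eqref{e:partial} counts these triangles for small $\rho$, which gives (c).
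\end{IEEEproof}

\subsection{Generic Lattices}

\begin{theorem}\label{t:generic}
If the entries $A_{ij}$, $i\le j$, of a Gram matrix of $L$ are algebraically independent over $\mathbb{Q}$, then $L$ has no twin. In particular, almost every lattice in each dimension has no twin.
\end{theorem}

\begin{IEEEproof}
The case $n=1$ is trivial, so let $n\ge2$ and $F_{L'}=F_L$. For rational row vectors $u$ and $u'$,
\begin{equation}\label{e:generic}
uAu^\T=u'Au'^\T\quad\Longrightarrow\quad u'=\pm u .
\end{equation}
Hence $L$ has $2^n-1$ pairs of relevant vectors, one in each nonzero class of $L/2L$, and their lengths are distinct. By Lemma~\ref{l:data}(a), the same holds for $L'$, and lengths define a bijection $\pm v\mapsto\pm v'$ between the relevant vectors. Neither lattice has a Delaunay rectangle.

A triangle with squared sides $q_1,q_2,q_3$ has
\begin{equation}\label{e:radius}
R^2=\frac{q_1q_2q_3}{2(q_1q_2+q_1q_3+q_2q_3)-q_1^2-q_2^2-q_3^2}.
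\end{equation}
For a triangle in $L$, the $q_i$ are independent linear forms in the entries of $A$, and the denominator is irreducible. By algebraic independence and unique factorization, the number $R$ determines these forms up to scalars. So the circumradius of a Delaunay triangle of $L$ determines its edges $\pm v_1,\pm v_2,\pm v_3$. By Lemma~\ref{l:data}(b), $L'$ has a Delaunay triangle with the same $R$, and each of its edges has one of the lengths $\|v_i\|$. Its edges are not parallel, so they are $\pm v_1',\pm v_2',\pm v_3'$. Thus the bijection carries Delaunay triangles to triangles.

The Delaunay cells of $L$ are simplices. Indeed, a minimal affine dependence among cospherical lattice points, with coordinates $u_i$ and rational coefficients $w_i$, would give $\sum w_iu_iAu_i^\T=0$. Then $\sum w_ig(u_i)=0$ for every quadratic polynomial $g$. This fails for a product of two barycentric coordinates with respect to all but one of the points.

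Let $0,z_1,\ldots,z_n$ be the vertices of a cell of $L$. The triangle $0,z_i,z_j$ gives $(z_i-z_j)'=\pm(z_i'-\eta_{ij}z_j')$ with $\eta_{ij}=\pm1$, and hence $z_i'\cdot z_j'=\eta_{ij}\,z_i\cdot z_j$. The Gram matrix of the $z_i'$ thus has algebraically independent entries, so the $z_i'$ are linearly independent. The triangle $z_i,z_j,z_k$ gives three dependent vectors in $L'$, which forces $\eta_{ij}\eta_{jk}\eta_{ik}=1$.

After replacing $z_j'$ by $\eta_{1j}z_j'$ for $j>1$ and applying an orthogonal map, we therefore have $z_i'=z_i$ for all $i$. Each relevant vector $v'$ is now a rational combination of the $z_i$, and \eqref{e:generic} gives $v'=\pm v$. Since relevant vectors generate, $L'=L$.
\end{IEEEproof}

\subsection{Glued $E_6\times E_6$ and $D_6\times D_6$}

We use the notation of \cite{glued}, where $g_{ij}$ is the concatenation of the glue vectors $g_i$ and $g_j$, and $g_0=0$. For $E_6$, the vectors $g_1$ and $g_2$ are deep holes, of norm $4/3$. For $D_6$, the vectors $g_1$ and $g_3$ are deep holes, of norm $3/2$, and $g_2$ has norm $1$.

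\begin{theorem}\label{t:twelve}
Neither $E_6\times E_6$ glued by $\{g_{00},g_{11},g_{22}\}$ nor $D_6\times D_6$ glued by $\{g_{00},g_{11},g_{23},g_{32}\}$ has a twin.
\end{theorem}

\begin{table}
\caption{Squared circumradii of triangles with squared sides $2,x,y$.}
\label{tab:radii}
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{lllll}
\hline
$X$ & $x=y$ & $R^2$ & $x\ne y$ & $R^2$\\
\hline\hline
$E_6$ & $2$ & $2/3$ & $2,\ 8/3$ & $3/4$\\
 & $8/3$ & $32/39$ & &\\
\hline
$D_6$ & $2$ & $2/3$ & $2,\ 5/2$ & $8/11$\\
 & $5/2$ & $25/32$ & $2,\ 3$ & $4/5$\\
 & $3$ & $9/10$ & $5/2,\ 3$ & $60/71$\\
\hline
\end{tabular}
\end{table}

\begin{IEEEproof}
Let $L$ be the glued $X\times X$, where $X$ is $E_6$ or $D_6$, and let $F_{L'}=F_L$. Both lattices have $d^2=2$. Call a nonzero vector \emph{short} if its norm is less than $4$. Short vectors are relevant, because two vectors $v'\ne\pm v$ in the same class modulo twice the lattice satisfy $\|v\|^2+\|v'\|^2\ge4d^2$. By Lemma~\ref{l:data}(a), $L$ and $L'$ have equally many short vectors of each norm. These norms are $2$ and $8/3$ for $E_6$, and $2$, $5/2$, and $3$ for $D_6$.

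Consider the triangles whose sides are short, with norms $2,x,y$. They are acute, and their circumradii, computed from \eqref{e:radius}, are listed in Table~\ref{tab:radii}. All have $R<1$, so by \eqref{e:acute} they are Delaunay polygons wherever they occur. Conversely, a Delaunay polygon with $R<1$ is a triangle with short sides. In $L$, only $x=y$ occurs, because roots have integer inner products with all of $L$. By Table~\ref{tab:radii} and Lemma~\ref{l:data}(b), only $x=y$ occurs in $L'$.

Let $\alpha\in L'$ have norm $2$, and let $v\ne\pm\alpha$ be short, of norm $x$. Each of $v\pm\alpha$ then has norm $x$ or norm at least $4$. Hence
\begin{equation}\label{e:inner}
|\alpha\cdot v|=1\quad\text{or}\quad|\alpha\cdot v|\le(x-2)/2 .
\end{equation}

Taking $x=2$ shows that the minimal vectors of $L'$ form a root system with components of types $A$, $D$, $E$. A component of rank $n_i$ and Coxeter number $h_i$ has $n_ih_i$ roots, each at $60^\circ$ from $2h_i-4$ others. Let $h=12$ or $10$ be the Coxeter number of $X$. Lemma~\ref{l:data}(a) and (c) give $\sum n_ih_i=12h$ and $\sum n_ih_i^2=12h^2$, so
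\[
\sum n_i(h_i-h)^2=h^2\Bigl(\sum n_i-12\Bigr)\le0 .
\]
Thus the rank is $12$ and all $h_i=h$. The possible components are $A_{11}$, $D_7$, $E_6$ for $h=12$, and $A_9$, $D_6$ for $h=10$. Only two copies of $X$ give rank $12$, so we may assume $X\times X\subset L'$.

Let $v=(v_1,v_2)\in L'$ be short but not a root. By \eqref{e:inner}, both $v_i$ lie in the Voronoi region of $X$. If $v$ has norm $8/3$ or $3$, which is twice the squared covering radius of $X$, then both $v_i$ are deep holes. After a symmetry of each factor, $L'$ therefore contains $g_{11}$. For $X=E_6$, this gives $L\subseteq L'$, and the volumes are equal, so $L'=L$.

For $X=D_6$, take also a vector $v$ of norm $5/2$. Then $1\le\|v_i\|^2\le3/2$, so $4v_i$ is outside the Voronoi region of $D_6$. By \eqref{e:inner}, some root $\alpha$ of the $i$th factor has $\alpha\cdot v=1$. For every root $\beta$ with $\alpha\cdot\beta=1$, applying \eqref{e:inner} to $\beta$ and $\alpha-\beta$ gives $\beta\cdot v\in\{0,1\}$. These roots generate $D_6$, so $v_i\in D_6^*$.

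After swapping the factors if necessary, $v$ is thus of type $g_{21}$ or $g_{23}$. In the first case, $L'$ would contain the class $g_{11}+g_{21}=g_{30}$, which has vectors of norm $3/2<d^2$. So $L'$ contains $g_{11}$ and $g_{23}$, and again $L'=L$.
\end{IEEEproof}

\section{Conclusions}

The distribution of the squared quantization error identifies almost every lattice, and it identifies the two glued $12$-dimensional quantizers of \cite{glued}. It does not identify all lattices, even when supplemented with the theta series and the list of Delaunay cells. Changing one entry of a generator matrix turns $L_1$ into an inequivalent lattice $L_5$ that agrees with it in all these respects.

We do not claim that $102$ is the least dimension in which twins exist. Lemma~\ref{l:data}(a) excludes dimension two, where a lattice is determined by the lengths of its relevant vectors. Dimensions $3$ through $101$ remain open. It is also open whether twins must always have the same theta series, as ours do.

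\end{document}
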